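# Sharp Asymptotic Minimax Bounds for Cardinality Estimation of Unions and Intersections from Arbitrary Sketches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several sets are summarized separately in $b$ bits each, using shared randomness, and the size of a fixed set expression must be estimated from the summaries. Suppose each set has at most $M$ elements, their union has at most $N\ge 2M$, and the result has at most $K$. Put $\gamma=N^2/KM$. We study the limit of large summaries and much larger sets, with no restriction on the summaries. For large $\gamma$, the minimax mean squared error of the hardest expression is
$$\frac{KM}{b}\big(\log_2\gamma+O(\log\log\gamma)\big).$$
When $K=N$, a plain union of $(N/M)\log_2(N/M)$ sets already has this error. When $K\le N/\log_2^3\gamma$, we determine the factor in parentheses up to an additive constant: it is $\log_2\gamma+\log_2\log_2\gamma+O(1)$. The upper bounds are attained by a one-pass variant of MinCount with pairwise merges. It assumes ideal hashing, is tuned to $\gamma$, and is given $M$ and $N$ at query time.

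**CCS Concepts:** Theory of computation → Sketching and sampling; Mathematics of computing → Information theory

**Keywords:** cardinality estimation; set expressions; minimax efficiency; Fisher information

## 1. INTRODUCTION

Suppose sets $A_1,\dots,A_r$ are held on different machines, and each machine reduces its set to a short summary. A query asks for the size of their union, their intersection, or some other expression. Such queries arise when a reducer combines the output of many mappers, and when an OLAP system combines precomputed sketches.

Ting [20] argued that methods for this problem should be judged by the constant in their variance, since all reasonable methods have the same rate. He fixed one sketch, Streaming MinCount, and sought its most efficient estimator. He also noted that the gain from keeping all samples in a union has no evident analogue for HyperLogLog, and he raised the question of how pairwise merges should be ordered.

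Applied to the sketch as well as the estimator, this criterion asks a broader question. What is the smallest error that any $b$-bit summaries can achieve? The lower bounds we know for unions and intersections either lose a constant factor or restrict the sketch.

We answer the question asymptotically when $\gamma=N^2/KM$ is large. This covers unions that are much larger than any one input, and results that are much smaller than the inputs. Write $\rho=N/M$. In the regime of section 3, the minimax mean squared errors are as follows, with logarithms in base 2.

| Query | Minimax mean squared error |
|---|---|
| Union of $r\ge\rho\log\rho$ sets, $\rho$ large | $\frac{NM}{b}\big(\log\rho+O(\log\log\rho)\big)$ |
| Intersection of two sets, $M/K$ large | $\frac{KM}{b}\big(\log\frac MK+\log\log\frac MK+O(1)\big)$ |
| Intersection of two unions of $\lfloor\rho/2\rfloor$ sets, $K=M$, $\rho$ large | $\frac{M^2}{b}\big(2\log\rho+\log\log\rho+O(1)\big)$ |

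A MinCount sketch with $k$ hash values has variance about $KM/k$. The table therefore gives the price of one sample in bits. It shows that coordinated sampling has the optimal leading constant in these regimes. In the worst case, that constant cannot be improved by streaming counters, linear measurements, or any other use of the memory.

The lower bounds are the main contribution. An arbitrary summary can make the elements of a set dependent given the summary, so their Fisher informations need not add. For unions, we construct inputs on which the cross terms vanish. For intersections, we prove a general inequality that bounds the cross terms by conditional mutual informations. For the upper bound, we give a sketch whose overhead is a constant number of bits per sample, and an order of pairwise merges that loses nothing against merging all sketches at once.

## 2. EXISTING METHODS

The MinCount or bottom-$k$ sketch keeps the $k$ smallest hash values of a set. Beyer et al. [3] use it for set expressions. Cohen and Kaplan [5] improve the estimate by keeping every hash below the smallest threshold. The same rule appears in the Theta sketch [6] and in [20], which combines it with the streaming estimators of [4, 19]. Hash values are shortened in $b$-bit minwise hashing [12], HyperMinHash [22] and SetSketch [7].

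The closest earlier lower bound is due to Pagh, Stöckel and Woodruff [14]. They show that $b$-bit minwise hashing is optimal for two sets up to a constant factor, and give nearly matching bounds for multiway intersections. Woodruff and Zhang [21] determine the order of the communication needed for distributed distinct counting. Exact constants have been obtained for counting a single set with linearizable sketches [11, 15, 16]. These results do not give a sharp constant for unions or intersections over all summaries.

Hadar, Liu, Polyanskiy and Shayevitz [10] obtain a sharp constant over all protocols for a different problem, estimating the correlation of Gaussian or unbiased binary variables. We follow them in using the van Trees inequality. In section 7 we also adapt their device of revealing part of the input to move the parameter to a point of independence.

Three other ideas are borrowed. Removing bias by a randomly truncated telescoping sum is the method of Rhee and Glynn [18]. Lemma 3 is the area argument for erasure channels [2]. Reducing correlations by revealing random coordinates is the pinning method of [13, 17].

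## 3. NOTATION AND ASSUMPTIONS

We write $\log$ for the binary logarithm and measure mutual information in nats. The letters $c$ and $C$ denote positive absolute constants.

An *expression* $f$ combines $r$ subsets of $[U]=\{1,\dots,U\}$ using $\cup$, $\cap$ and $\setminus$. Its result is $R=f(A_1,\dots,A_r)$. An input is *admissible* if
$$\max_i|A_i|\le M,\qquad \Big|\bigcup_iA_i\Big|\le N,\qquad |R|\le K .$$
We assume $\rho=N/M\ge2$ and $K\le N$, and set $\gamma=N^2/KM$.

A *$b$-bit scheme* has a shared random seed $\omega$ of unlimited length, summaries $W_i=E_i(A_i,\omega)\in\{0,1\}^b$, and an estimate $\hat R$ of $|R|$ computed from $\omega,W_1,\dots,W_r$. The encoders and estimator are arbitrary and may depend on $f,N,M,K$. The *risk* of the scheme is the maximum of $\mathbb E(\hat R-|R|)^2$ over admissible inputs. Let $V(f)$ be the infimum of the risk over all schemes, and define the memory-variance product
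$$\mathrm{MVP}(f)=\frac{b\,V(f)}{KM}.$$

In the asymptotic regime, $f$ and the ratios $N:M:K$ are fixed, while
$$b\to\infty,\qquad M/b\to\infty,\qquad U/M\to\infty,\qquad \log\log U=o(b).$$
Upper bounds on MVP refer to its limit superior, and lower bounds to its limit inferior.

## 4. STATISTICAL EFFICIENCY

**THEOREM 1.** *There are absolute constants $C$ and $\gamma_0$ such that the following hold in the regime of section 3 whenever $\gamma\ge\gamma_0$.*

*(a) Every expression satisfies $\mathrm{MVP}(f)\le\log\gamma+\log\log\gamma+C$.*

*(b) Let $f$ be the union of $r\ge\rho\log\rho$ sets, and let $K=N$, so that $\gamma=\rho$. Then*
$$\mathrm{MVP}(f)\ge\log\rho-\log\log\rho-C.$$

*(c) Let $f=(A_1\cup\dots\cup A_s)\cap(T_1\cup\dots\cup T_s)$ with $s=\lfloor\rho/2\rfloor$, and let $K\le N/\log^3\gamma$. Then*
$$\mathrm{MVP}(f)\ge\log\gamma+\log\log\gamma-C.$$

It follows that, for every $K$, the hardest expression on $r\ge\rho\log\rho$ sets has $\mathrm{MVP}=\log\gamma+O(\log\log\gamma)$. Indeed, if the condition in (c) fails, then $\gamma/\log^6\gamma\le K/M\le\gamma$, and we can apply (b) with $K$ in place of $N$.

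The condition in (c) holds whenever $K\le M$ and $\gamma$ is large, because then $K/N\le\gamma^{-1/2}$. This gives the last two rows of the table.

Parts (a), (b) and (c) are proved in sections 5, 7 and 9. The rest of this section collects three tools for the lower bounds.

### 4.1 From information to risk

We use the following form of the van Trees inequality [9]. Give $\theta$ the squared-cosine prior on an interval of length $w$. If an observation from a regular family has Fisher information $J(\theta)$, then every estimator of a smooth function $\mu(\theta)$ has Bayes squared error at least
$$\frac{(\mathbb E\mu'(\theta))^2}{\mathbb EJ(\theta)+40/w^2}.$$
Our families are regular. Given the seed, they have a fixed finite support, and their probabilities are polynomials in the parameter.

**LEMMA 2.** *Consider random inputs in a universe of size $O(M)$, indexed by $\theta$ in a fixed interval. Suppose that, uniformly in $\theta$, they are admissible with probability $1-e^{-\Omega(M)}$, and $|R|$ has variance $O(M)$ and mean $\mu(\theta)$ with $\mu'\ge\mu_*=\Theta(M)$. Suppose some observation determines the seed and all summaries and has $\mathbb EJ(\theta)\le J_*=\Theta(b)$. Then the risk is at least $(1-o(1))\mu_*^2/J_*$.*

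PROOF. Clip the estimate to lie between zero and the size of the universe. Inadmissible inputs then contribute $o(1)$ to its mean squared error. The van Trees inequality and the triangle inequality in $L^2$ give
$$\sqrt{\text{risk}+o(1)}\ \ge\ \frac{\mu_*}{\sqrt{J_*+O(1)}}-O(\sqrt M).$$
The last term is negligible because $M/b\to\infty$. □

### 4.2 The information in a summary

**LEMMA 3.** *Let $\xi_1,\dots,\xi_n$ be independent, and let $W$ have entropy at most $h$. Let $S\subseteq[n]$ contain each index with probability $\beta<1$, independently of everything else. Then*
$$\sum_x I\big(\xi_x;W\mid S\setminus\{x\},\,\xi_{S\setminus\{x\}}\big)\le\frac h{1-\beta}.$$

PROOF. The sum is the derivative in $\beta$ of $I(\xi_S;W\mid S)$, a function with values in $[0,h]$. For $x\notin Q$, independence gives $I(\xi_x;W\mid\xi_Q)=I(\xi_x;W,\xi_Q)$, which increases with $Q$. Hence the derivative is nondecreasing. Integrate it over $[\beta,1]$. □

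Write $\mathrm{KL}(P\|p)$ for the divergence between Bernoulli laws with means $P$ and $p$.

**LEMMA 4.** *For $P\in[0,1]$, $p\in(0,1)$ and $\Gamma$ above an absolute constant,*
$$\mathrm{KL}(P\|p)\ge\big(\ln(1/p)-1\big)(P-p)^2, \tag{1}$$
$$\mathrm{KL}(P\|p)\ge(\ln\Gamma+\ln\ln\Gamma-1)\,\frac{(P-p)^2}{\Gamma p+P}. \tag{2}$$

PROOF. Put $\lambda=P/p$ and $\psi(\lambda)=\lambda\ln\lambda-\lambda+1\ge0$. Taylor's formula gives
$$\mathrm{KL}(P\|p)\ge p\,\psi(\lambda)=(P-p)^2\int_0^1\frac{(1-t)\,dt}{p+t(P-p)}.$$
Bounding the denominator by $p+t$ proves (1).

For (2), put $L=\ln\Gamma$ and consider the ratio $(\Gamma+\lambda)\psi(\lambda)/(\lambda-1)^2$. By the integral formula, it is at least $\Gamma/(2\max(1,\lambda))$. This is at least $2L$ when $\lambda\le\Gamma/(4L)$.

Otherwise $\lambda=y\Gamma$ with $y>1/(4L)$, so $\ln\lambda-1\ge L/2$. The ratio is then at least
$$(1+1/y)(\ln\lambda-1)\ge L+\ln y-1+\frac{L}{2y}\ge L+\ln(L/2).\qquad\square$$

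## 5. MINCOUNT WITH SHORT FINGERPRINTS

Shortened hash values collide, and the resulting bias depends on the expression and the data. We remove it by extending each hash value by a random number of bits, with constant mean.

### 5.1 The sketch

Fix positive integers $k$ and $\ell$. Put $m=k2^\ell$ and $\tau_t=(1-1/m)^t$. The seed makes the following independent choices.

- Each element $x$ receives a *cell* $\iota(x)\in\{0,1,\dots\}$ with $\Pr(\iota(x)\ge t)=\tau_t$, and an infinite string of fair bits.
- Each cell carries an infinite binary tree. Each node is *open* with probability $2/3$ and *closed* otherwise.

An element *lies in* the nodes on the path that its string selects in its cell. A node is *live* if all its proper ancestors are open. Let $D(A)$ be the set of live nodes in which some element of $A$ lies. It is almost surely finite.

For a finite node set $D$, let $n_i$ be the size of its ancestor closure in cell $i$. Define its *charge* at threshold $t$ by
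$$c_t(D)=\sum_{i\ge t:\ n_i>0}\Big(\ell+1+\frac{3(i-t)}m+3n_i\Big).$$
The charge is nonincreasing in $t$, and monotone and subadditive in $D$.

Let $B=k(\ell+C_0)$ for a sufficiently large absolute constant $C_0$. The sketch of $A$ consists of the least $t$ with $c_t(D(A))\le B$, together with the nodes of $D(A)$ in cells $i\ge t$. A threshold above $m\ln U$ is stored as $\infty$, with no nodes.

To apply $\cup$, $\cap$ or $\setminus$ to two sketches, take the larger threshold and apply the operation to the remaining node sets. Then raise the threshold until the charge is at most $B$. Since $D(A\cup A')=D(A)\cup D(A')$, the union of two input sketches is exactly the sketch of the union. The sketch is therefore mergeable [1] and can be built in one pass.

**LEMMA 5.** *Every sketch can be stored in $B+3k+O(\log m+\log\log U)$ bits.*

PROOF. Let the nonempty cells be $i_1>\dots>i_n$. Put $i_{n+1}=t$ and $d_j=i_j-i_{j+1}$. A header stores $t$ and $n$. Encode $d_j$ by its $\ell$ low bits and the Elias gamma code of $1+\lfloor d_j/2^\ell\rfloor$. This takes at most $\ell+1+3\ln(1+d_j/2^\ell)$ bits, and
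$$\ln(1+d_j/2^\ell)\le\max\{0,\ln(k/j)\}+jd_j/m .$$
The first terms sum to at most $k$, and $\sum_j jd_j=\sum_j(i_j-t)$. Finally, three bits per node of the ancestor closure record its membership in $D$ and which children follow. Apart from the header, the total is at most $c_t(D)+3k$. □

### 5.2 The estimator

For a node $v$, let $z(v)\in\{0,1\}$ be the result of applying $f$ to the bits that say whether each $A_i$ has an element in $v$. On live nodes, $z$ is the indicator of
$$D_f=f(D(A_1),\dots,D(A_r)).$$
Write $|v|$ for the depth of $v$, and $v0,v1$ for its children. For cell $i$ with root $o_i$, define
$$Y_i=z(o_i)+\sum_{\substack{v\text{ in cell }i\\ \text{live and open}}}(3/2)^{|v|+1}\big(z(v0)+z(v1)-z(v)\big). \tag{3}$$
This can be computed from the seed and the nodes of $D_f$ in cell $i$.

**LEMMA 6.** *For fixed $t$, the estimator $\tau_t^{-1}\sum_{i\ge t}Y_i$ is unbiased for $|R|$. Its variance is at most $|R|(1/\tau_t-1)+4N^2/m$.*

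PROOF. Let $a(v)$ and $R(v)$ count the elements of $\bigcup_iA_i$ and of $R$ that lie in $v$. Put $e(v)=R(v)-z(v)$. Then $e(v)=0$ if $a(v)\le1$, and $|e(v)|\le a(v)$ always. Hence $e(v)^2\le2a(v)(a(v)-1)$, and almost surely only finitely many $e(v)$ are nonzero.

Let $L_v=(3/2)^{|v|}\mathbf 1(v\text{ live})$ and $I_v=\mathbf 1(v\text{ open})$. Substituting $z(v0)+z(v1)-z(v)=e(v)-e(v0)-e(v1)$ in (3) gives
$$Y_i=R(o_i)+\sum_{v\text{ in cell }i}L_v\big(\tfrac32I_v-1\big)e(v).$$
Given the cells and strings of all elements, the coefficients $L_v(\frac32I_v-1)$ are centered and orthogonal. Their second moments are $\frac12(3/2)^{|v|}$.

Two elements share a node of depth $j$ in cell $i$ with probability $(\tau_i/m)^22^{-j}$. Over all cells $i\ge t$, the error terms therefore have variance at most
$$\sum_{i\ge t}\frac{N^2\tau_i^2}{m^2}\sum_{j\ge0}(3/4)^j=\frac{4N^2\tau_t^2}{2m-1}.$$
They are uncorrelated with $\sum_{i\ge t}R(o_i)$, which is $\mathrm{Binomial}(|R|,\tau_t)$. □

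At query time, let $t_0$ be the largest $t$ with $\tau_t\ge k/M$, or $0$ if there is none. Then $\tau_{t_0}\ge\min(1,k/M)$, $\tau_{t_0}M\le k+1$, and $t_0\le m\ln U$. If all stored thresholds are at most $t_0$, output the estimator of lemma 6 at $t_0$, clipped to $[0,N]$. Otherwise output $0$.

**THEOREM 7.** *If $k\ge C\ell^2\ln(rm)$, then every expression and every admissible input satisfy*
$$\mathbb E(\hat R-|R|)^2\le\frac{|R|M}{k}+\frac{5N^2}{m}. \tag{4}$$

PROOF. By lemma 6, it suffices to show that $c_{t_0}(D(A_i))\le B$ for all $i$ with probability at least $1-1/m$.

Call $x$ *sampled* if $\iota(x)\ge t_0$, and call $(\iota(x)-t_0)/m$ its *offset*. A set of size at most $M$ has at most $(k+1)(1+1/\ell)$ sampled elements, except with probability $e^{-ck/\ell^2}$. Their offsets are independent and dominated by standard exponentials. So the offsets sum to $O(k)$, except with probability $e^{-ck}$.

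Next condition on the cells and strings, and take any set of $n=O(k)$ elements. Explore the live nodes in which they lie, parents first. Each explored node is closed with probability $1/3$, independently of the past. At most $n$ are closed, since no element lies in two closed live nodes. So there are $O(k)$ explored nodes, except with probability $e^{-ck}$.

Together these bounds give charge $k\ell+O(k)$. A union bound over the $r$ inputs finishes the proof. □

PROOF OF THEOREM 1(a). Take $\ell=\lceil\log\gamma+\log\log\gamma\rceil+2$, so that $2^\ell\ge\gamma\ell$. Then (4) is at most $(1+5/\ell)KM/k$. Lemma 5 allows $k=(1-o(1))b/(\ell+C)$. Hence $\mathrm{MVP}(f)\le(\ell+C)(1+5/\ell)=\ell+O(1)$. □

## 6. MULTI-SET OPERATIONS

Theorem 7 combines all input sketches at once. Pairwise merges can be less accurate, since a large intermediate result raises the threshold. A suitable order avoids this.

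**THEOREM 8.** *(a) For every expression with $|f|$ operations, the estimate of theorem 7 can be computed exactly with $O(r(r+|f|))$ pairwise merges and one running sum.*

*(b) Consider any sequence of pairwise merges that evaluates $f$ and involves $g$ sets in total, each of size at most $M$. If $2^\ell\ge\ell\rho^2$ and $k\ge C\ell^2\ln(gm)$, then the estimate from the final sketch satisfies (4).*

The condition on $\ell$ in (b) holds for the choice in theorem 1(a) whenever $K\le M$.

PROOF. By induction, each merged sketch holds the node set of its subexpression in all cells from its threshold onward.

(a) For each $i$, evaluate $f(A_1\cap A_i,\dots,A_r\cap A_i)$, and then subtract $A_1,\dots,A_{i-1}$ in turn. Every intermediate node set is contained in $D(A_i)$, so no merge raises the threshold beyond those of its operands. The $r$ resulting node sets partition $D_f$. Since (3) is linear in $z$, their unclipped estimates add up to that of $D_f$.

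(b) Let $X$ consist of the sampled elements of $\bigcup_iA_i$ that share a cell with another such element. In cells $i\ge t_0$, the node set of a subexpression with value $A$ is contained in $D(A)\cup D(X)$. The proof of theorem 7 bounds the charge of $D(A)$. It remains to show that $D(X)$ has charge $O(k)$.

Except with probability $e^{-ck}$, there are $n\le4k\rho$ sampled elements. Expose their cells one at a time, and call an element a *repeat* if its cell is already occupied. A cell with offset $y$ is chosen with probability at most $e^{-y}/m$. If $\Sigma$ is the sum of $1+\text{offset}$ over the repeats, it follows that
$$\mathbb E e^{\Sigma/2}\le(1+\sqrt e\,n/m)^n\le e^{27k/\ell}.$$
Thus $\Sigma\le56k/\ell$ except with probability $e^{-k/\ell}$. This bounds the number of cells of $X$ and their total offset, and it gives $|X|\le2\Sigma$. The exploration argument bounds $|D(X)|$ by $O(k)$. A union bound over the $g$ sets completes the proof. □

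## 7. LOWER BOUND FOR UNIONS

In the hard input, each set draws most of its elements from a common core and a few from a private pool. The private elements make up most of the union. The parameter moves elements between the core and the pool without changing the distribution of any single set.

### 7.1 The input distribution

Let $\rho$ be large, and put
$$\varepsilon=\frac1{\log\rho},\quad \phi=\frac1{\varepsilon\rho},\quad s=\Big\lfloor\frac{(1-\varepsilon)\rho}{\varepsilon}\Big\rfloor,\quad a=\frac\varepsilon s,\quad n=\Big\lfloor\frac{(1-\varepsilon)M}{a\phi}\Big\rfloor.$$
Note that $\phi\le\varepsilon$. For $\theta\in[0,\varepsilon]$, make the following choices independently for each $x\in[n]$.

1. Put $x$ in the core $T$ with probability $a(1-\varepsilon)$.
2. If $x\notin T$, put it in each pool $P_1,\dots,P_s$ independently with probability $a'=a\varepsilon/(1-a(1-\varepsilon))$.
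3. Independently for each $i$, put $x$ in $A_i$ with probability $\phi(1+\theta)$ if $x\in P_i$, with probability $\phi\big(1-\frac{\theta\varepsilon}{1-\varepsilon}\big)$ if $x\in T$, and with probability $0$ otherwise.

The inputs are $A_1,\dots,A_s$ and an even split of $T$ into $\lceil\varepsilon\rho\rceil$ parts. This uses at most $\rho\log\rho$ sets. Any remaining inputs are empty.

We have $\mathbb E|A_i|\le(1-\varepsilon)M$ and $\mathbb E|T|\le(1-\varepsilon)\varepsilon N$. The union has mean
$$\mu(\theta)\le na+na\varepsilon\phi s(1+\varepsilon)\le(1-\varepsilon^2)N.$$
Each of these sizes is a sum of independent indicators. So the input is admissible with probability $1-e^{-\Omega(M)}$, and $|R|$ has variance $O(M)$. Moreover,
$$\mu'(\theta)=na\varepsilon\phi s\,\big(1-a'\phi(1+\theta)\big)^{s-1}\ge(1-O(\varepsilon))\,s\varepsilon M. \tag{5}$$

### 7.2 Fisher information

**LEMMA 9.** *The observation $(\omega,T,P_1,\dots,P_s,W_1,\dots,W_s)$ has Fisher information at most*
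$$(1+O(\varepsilon))\frac{s\varepsilon b}{\log(1/\phi)-2}.$$

PROOF. The law of the seed, core and pools does not depend on $\theta$. Given them, the summaries are independent, so their informations add. We bound the information in $W_i$ given $(\omega,T,P_i)$ at a fixed point $\theta_0$.

Let $\phi_0$ be the inclusion probability of a core element at $\theta_0$. Define $\beta\in[0,2\phi]$ by
$$(1-\beta)(1-\phi_0)=1-\phi(1+\theta_0).$$
For $\theta$ near $\theta_0$, generate $A_i$ as $Q\cup F$. The set $Q$ contains each element of $P_i$ with probability $\beta$. Independently, $F$ contains each $x\in T\cup P_i$ with the probability $\phi_x(\theta)$ that gives $A_i$ the correct law. Then $\phi_x(\theta_0)=\phi_0$ for every such $x$, and
$$\phi_x'(\theta_0)=\begin{cases}\phi/(1-\beta),&x\in P_i,\\ -\phi\varepsilon/(1-\varepsilon),&x\in T.\end{cases}$$

Reveal $Q$ as well, which can only increase the information. Its law does not depend on $\theta$. Put $G=(T\cup P_i)\setminus Q$. Given $(G,Q)$, the elements of $G$ are labeled "pool" or "core" independently, with odds $\varepsilon(1-\beta):(1-\varepsilon)$. Hence the variables $\phi_x'(\theta_0)$, $x\in G$, are independent, with mean zero and second moment $(1+O(\varepsilon))\phi^2\varepsilon$.

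At $\theta_0$, the set $F\cap G$ is independent of these labels given $(\omega,G,Q)$. The summary $W_i$ is a function of $\omega$, $Q$ and $F\cap G$. The score is therefore
$$\sum_{x\in G}\phi_x'(\theta_0)\frac{p_x-\phi_0}{\phi_0(1-\phi_0)},\qquad p_x=\Pr(x\in F\mid\omega,G,Q,W_i),$$
and the $p_x$ are conditionally independent of the labels. All cross terms in its second moment vanish, which leaves
$$(1+O(\varepsilon))\,\varepsilon\,\mathbb E\sum_{x\in G}(p_x-\phi_0)^2.$$
Lemma 3, with no coordinates revealed, gives $\mathbb E\sum_x\mathrm{KL}(p_x\|\phi_0)\le b\ln2$. Apply (1), use $\phi_0\le\phi$, and sum over $i$. □

PROOF OF THEOREM 1(b). The observation in lemma 9 also determines the summaries of the parts of $T$. Since $s\varepsilon M=(1-O(\varepsilon))N$, lemma 2 and (5) give
$$\mathrm{MVP}(f)\ge(1-O(\varepsilon))\big(\log(\varepsilon\rho)-2\big)=\log\rho-\log\log\rho-O(1).\qquad\square$$

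## 8. COVARIANCE ANALYSIS

The positive $\log\log\gamma$ term in theorem 1(c) is the cost of separating true matches from accidental ones. To capture it, we must bound the information at a point where the inputs are correlated. The scores of different elements are then no longer orthogonal. The next lemma bounds their total covariance.

Let $\xi_1,\dots,\xi_n$ take values in a finite alphabet, with any joint distribution, and let $Z$ be any side information. Let $\nu$ be a distribution of full support on the alphabet. Independently for each $x$, let $\eta_x$ copy $\xi_x$ with probability $\theta$, and be a fresh sample from $\nu$ otherwise. Put $\bar\theta=1-\theta$. The subscripts $-x$ and $-xy$ omit those coordinates.

**LEMMA 10.** *Let $0<\theta\le1/2$, and suppose the law of $(Z,\xi)$ does not depend on $\theta$. Let $\Lambda_x$ be the $\nu$-density of $\xi_x$ given $(Z,\eta_{-x})$, and put*
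$$J_x=\mathbb E\int\frac{(\Lambda_x-1)^2}{\bar\theta+\theta\Lambda_x}\,d\nu .$$
*Then the Fisher information of $(Z,\eta)$ satisfies*
$$J(\theta)\le\frac1{\bar\theta}\sum_xJ_x+40\sum_{x\ne y}I(\xi_x;\xi_y\mid Z,\eta_{-xy}).$$

PROOF. Put $g_x=1/(\bar\theta+\theta\Lambda_x)\le2$. The conditional density of $\eta_x$ given $(Z,\eta_{-x})$ is $1/g_x$. Differentiating in each coordinate's copy probability shows that the score is $\sum_xu_x$, where
$$u_x=\frac{1-g_x(\eta_x)}\theta,\qquad \mathbb Eu_x^2=J_x.$$

Let $\kappa_x$ indicate that $\eta_x$ is a fresh sample, and define
$$X_x=\kappa_x\Big(g_x(\xi_x)-\int g_x\Lambda_x\,d\nu\Big).$$
Since $\theta\Lambda_xg_x\le1$,
$$\mathbb EX_x^2\le\bar\theta\,\mathbb E\int(1-g_x)^2\Lambda_x\,d\nu\le\theta\bar\theta J_x. \tag{6}$$
We claim that, for $x\ne y$,
$$\mathbb Eu_xu_y\le-\bar\theta^{-2}\,\mathbb EX_xX_y+40\,I(\xi_x;\xi_y\mid Z,\eta_{-xy}). \tag{7}$$
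The lemma follows from (6) and (7), because $\mathbb E(\sum_xX_x)^2\ge0$ implies $-\sum_{x\ne y}\mathbb EX_xX_y\le\sum_x\mathbb EX_x^2$.

To prove (7), condition on $(Z,\eta_{-xy})$ for the rest of the proof. All integrals are against $\nu$ or $\nu\otimes\nu$. Let $a(z)$ and $a'(z')$ be the densities of $\xi_x$ and $\xi_y$. Write their joint density as $aa'+\Delta$, so that $\Delta$ has zero marginals. Let $I$ be their mutual information under the conditioning, and put $d(z)=\int|\Delta(z,z')|\,d\nu(z')$. Then
$$\Big(\int|\Delta|\Big)^2\le2I,\qquad \int\frac{d^2}{a}\le2I,\qquad \int\frac{\Delta^2}{2aa'+\Delta}\le2I, \tag{8}$$
with $0/0=0$. The first two are Pinsker's inequality, applied jointly and conditionally on $\xi_x$. The third follows from $\int(P-Q)^2/(P+Q)\le2\int(\sqrt P-\sqrt Q)^2\le2\int P\ln(P/Q)$ for densities $P$ and $Q$.

The variables $\eta_x$ and $\eta_y$ have densities $h=\bar\theta+\theta a$ and $h'=\bar\theta+\theta a'$. Their joint density is $H=hh'+\theta^2\Delta$. Both $H$ and $hh'$ are at least $1/4$. When $\eta_y=z'$, we have
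$$g_x(z)=\frac{h'(z')}{H(z,z')},\qquad \Lambda_x(z)=a(z)+\frac{\theta\Delta(z,z')}{h'(z')}, \tag{9}$$
and symmetrically for $y$.

*The covariance of the scores.* By (9),
$$\mathbb Eu_xu_y=\frac1{\theta^2}\int\Big(\frac{hh'}H-1\Big)=-\int\frac\Delta{hh'}+\theta^2\int\frac{\Delta^2}{Hhh'}.$$
Now $1/(Hhh')\le8/(H+hh')$ and $H+hh'\ge\theta^2(2aa'+\Delta)$. So (8) gives
$$\mathbb Eu_xu_y\le-\int\frac{\Delta}{hh'}+16I. \tag{10}$$

*The covariance of the auxiliary variables.* On the event $\kappa_x=\kappa_y=1$, the values $\eta_x,\eta_y$ are independent samples from $\nu$, independent of $\xi$. Averaging over them gives
$$\bar\theta^{-2}\,\mathbb EX_xX_y=\int G(z)G'(z')\,(aa'+\Delta).$$
Here $G(z)$ is the average of $g_x(z)-\int g_x\Lambda_x$ over $\eta_y\sim\nu$, and $G'$ is defined symmetrically.

By (9), $\int Ga=-\theta\int\Delta/H$, which has absolute value at most $2\int|\Delta|$. The same holds for $\int G'a'$. By (8), the part of the integral against $aa'$ has absolute value at most $8I$.

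For the part against $\Delta$, note that $G$ differs by a constant from
$$\bar g(z)=\int \frac{h'(z')}{H(z,z')}\,d\nu(z')\le2.$$
Since $\Delta$ has zero marginals, this part equals $\int\bar g\bar g'\Delta$. Also
$$\Big|\bar g-\frac1h\Big|\le\frac{4\theta^2d}{h}\le\frac{2d}{a},\qquad \Big|\bar g\bar g'-\frac1{hh'}\Big|\le2\Big|\bar g-\frac1h\Big|+2\Big|\bar g'-\frac1{h'}\Big|.$$
By (8) and its symmetric version, $\int\bar g\bar g'\Delta$ is within $16I$ of $\int\Delta/(hh')$. Therefore
$$\bar\theta^{-2}\,\mathbb EX_xX_y\le\int\frac\Delta{hh'}+24I.$$
Add this to (10) and average over the conditioning to obtain (7). □

## 9. LOWER BOUND FOR INTERSECTIONS

### 9.1 The input distribution

Put $\varepsilon=1/\log\gamma$, $s=\lfloor\rho/2\rfloor\ge\rho/4$, and $\theta_0=K/(sM)$. The hypothesis of theorem 1(c) gives $\theta_0\le4\varepsilon^3$. Let
$$p=\frac{\varepsilon\theta_0}s,\qquad \pi=1-(1-p)^s,\qquad n=\Big\lfloor\frac{(1-\varepsilon)M}p\Big\rfloor.$$
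Then $(1-\varepsilon)sp\le\pi\le sp$.

Let $A_1,\dots,A_s$ be independent random subsets of $[n]$, each containing each element independently with probability $p$. Write $W=(W_1,\dots,W_s)$ for their summaries. Let $\xi_x$ indicate that $x\in\bigcup_jA_j$. Generate $\eta$ as in section 8, with $\nu=\mathrm{Bernoulli}(\pi)$ and $\theta\in[(1-\varepsilon)\theta_0,\theta_0]$.

Independently, *pin* each $x$ with a probability $\alpha\in[0,\varepsilon]$ to be chosen later. Let $T$ consist of the unpinned $x$ with $\eta_x=1$, and split it evenly into $T_1,\dots,T_s$. The result is $R=T\cap\bigcup_jA_j$.

We have $\mathbb E|A_j|\le(1-\varepsilon)M$, $\mathbb E|T|\le(1-\varepsilon)sM$, and
$$\mu(\theta)=\mathbb E|R|=n(1-\alpha)\pi(\theta+\bar\theta\pi)\le(1-\varepsilon^2)K.$$
These sizes are again sums of independent indicators, and $2sM\le N$. So the input is admissible with probability $1-e^{-\Omega(M)}$, and $|R|$ has variance $O(M)$. Also
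$$\mu'(\theta)\ge(1-O(\varepsilon))\,sM. \tag{11}$$

Let $O_x$ record whether $x$ is pinned, together with $\xi_x$ if it is and $\eta_x$ if it is not. The observation $(\omega,W,O)$ determines all summaries. Condition on the pinned set, and apply lemma 10 to the unpinned coordinates with the pinned values included in $Z$. This gives
$$J(\theta)\le(1+O(\varepsilon))\sum_x\mathbb E\,\Phi(P_x)+40\,\mathcal C(\alpha), \tag{12}$$
where
$$P_x=\Pr(\xi_x=1\mid\omega,W,O_{-x}),\qquad \Phi(P)=\frac{(P-\pi)^2}{q(P)},\qquad q(P)=\bar\theta\pi+\theta P,$$
$$\mathcal C(\alpha)=\sum_{x\ne y}I(\xi_x;\xi_y\mid\omega,W,O_{-xy}).$$
Here we used that, for a binary alphabet, the integral in $J_x$ equals $\Phi(P_x)/(1-q(P_x))$, and that $q\le\pi+\theta\le\varepsilon$.

Both terms of (12) are bounded by comparison with a more informative experiment. Since $\alpha+(1-\alpha)\theta\le2\varepsilon$, the variables $O_y$ can be simulated from an experiment that reveals each $\xi_y$ independently with probability $2\varepsilon$.

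### 9.2 The cross terms

**LEMMA 11.** *For every $\theta$ in the interval, $\ \varepsilon^{-1}\int_0^\varepsilon\mathcal C(\alpha)\,d\alpha\le4sb/\varepsilon$.*

PROOF. Let $F(\alpha)=\sum_xI(\xi_x;W,O_{-x}\mid\omega)\ge0$. The simulation above and lemma 3 give $F(\varepsilon)\le2sb$. Differentiating in each pinning probability gives
$$F'(\alpha)=\sum_{x\ne y}\Big(I(\xi_x;\xi_y\mid\omega,W,O_{-xy})-I(\xi_x;\eta_y\mid\omega,W,O_{-xy})\Big).$$
Revealing whether $\eta_y$ is a copy shows that the second term is at most $\theta$ times the first. So $F'\ge\mathcal C/2$, and integration finishes the proof. □

### 9.3 The diagonal terms

The next lemma uses the fact that the sets are summarized separately. This is the source of the square in $\gamma=N^2/KM$.

**LEMMA 12.** *With $L=\log\gamma+\log\log\gamma-C$,*
$$\sum_x\mathbb E\,\Phi(P_x)\le(1+O(\varepsilon))\frac{sb}{\theta_0L}.$$

PROOF. Fix $x$. Let $S$ contain each other element independently with probability $2\varepsilon$, and reveal every $A_j\cap S$. The function $\Phi$ is convex. By Jensen's inequality, we may replace $P_x$ by the posterior $P$ in this more informative experiment.

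Given $(\omega,S)$, the pairs $(A_j,W_j)$ are independent. Hence
$$P=1-\prod_j(1-p_j),\qquad p_j=\Pr(x\in A_j\mid\omega,S,W_j,A_j\cap S),$$
and the $p_j$ are conditionally independent with mean $p$. Telescoping gives
$$P-\pi=\sum_j(p_j-p)c_j,\qquad c_j=(1-p)^{s-j}\prod_{i<j}(1-p_i)\in[0,1].$$

Let $P^{(j)}$ be $P$ with $p_j$ replaced by $p$, and put $\chi(P)=(P-\pi)/q(P)$. Neither $c_j$ nor $P^{(j)}$ involves $p_j$, so
$$\mathbb E\,\Phi(P)=\sum_j\mathbb E\Big[(p_j-p)\,c_j\big(\chi(P)-\chi(P^{(j)})\big)\Big].$$
Direct calculation gives
$$\chi(P)-\chi(P^{(j)})=\frac{\pi\,(p_j-p)\prod_{i\ne j}(1-p_i)}{q(P)\,q(P^{(j)})}.$$
Since $q(P^{(j)})\ge\bar\theta\pi$ and $P\ge p_j$, we obtain
$$\mathbb E\,\Phi(P)\le\frac1{\theta\bar\theta}\sum_j\mathbb E\frac{(p_j-p)^2}{\Gamma p+p_j},\qquad \Gamma=\frac{\bar\theta\pi}{\theta p}\ge\frac{s}{4\theta_0}\ge\frac\gamma{64}.$$

Apply (2) to each term and sum over $x$. For each $j$, lemma 3 applied to the membership bits of $A_j$ bounds the sum over $x$ of $\mathbb E\,\mathrm{KL}(p_j\|p)$ by $b\ln2/(1-2\varepsilon)$. Finally, $(\ln\Gamma+\ln\ln\Gamma-1)/\ln2\ge L$ and $\theta\ge(1-\varepsilon)\theta_0$. □

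PROOF OF THEOREM 1(c). Average (12) over the prior on $\theta$ and over uniform $\alpha\in[0,\varepsilon]$. By lemmas 11 and 12, some $\alpha$ satisfies
$$\mathbb EJ(\theta)\le(1+O(\varepsilon))\frac{sb}{\theta_0L}+\frac{160\,sb}\varepsilon=(1+O(\varepsilon))\frac{sb}{\theta_0L}.$$
The last step uses $\theta_0\le4\varepsilon^3$ and $L\le2/\varepsilon$. By lemma 2 and (11), the risk is at least
$$(1-O(\varepsilon)-o(1))\frac{(sM)^2\theta_0L}{sb}=(1-O(\varepsilon)-o(1))\frac{KML}{b}.$$
Since $\varepsilon L=O(1)$, this gives $\mathrm{MVP}(f)\ge\log\gamma+\log\log\gamma-O(1)$. □

## 10. DISCUSSION

Theorem 1(b) explains why the improved union rule does not carry over to HyperLogLog [8]. In our regime, any summary that guarantees the variance $NM/k$ of that rule needs about $k\log\rho$ bits. The proof uses $b$ only to bound the entropy of the summary of a random set, and $k$ HyperLogLog registers have entropy $O(k)$ [15]. So no estimator on those registers has that guarantee for all $\rho$, even up to a constant factor.

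The results concern the worst case. They are consistent with the gains from streaming counters reported in [20] on particular inputs. They do not address that paper's conjecture about the pseudo-likelihood estimator for a fixed sketch.

The upper bound assumes ideal hashing. Its parameter $\ell$ requires $\gamma$ to within a constant factor, and its query uses the bounds $M$ and $N$. The sketches and merges otherwise need no knowledge of the cardinalities or the expression. We have not optimized the additive constant or run experiments.

Three questions remain open:

- For unions, our bounds place the coefficient of $\log\log\rho$ only between $-1$ and $1$.
- The union lower bound uses about $\rho\log\rho$ sets. It does not give the constant for about $\rho$ nearly disjoint sets.
- For bounded $\gamma$, the additive constant matters, and the exact efficiency is undetermined.

## 11. CONCLUSION

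For large $\gamma=N^2/KM$, we have determined the leading constant of the asymptotic minimax error for set expressions over all summaries. One effective sample costs about $\log\gamma$ bits. When the result is small relative to the union of the inputs, the cost is $\log\gamma+\log\log\gamma$ up to an additive constant. A MinCount sketch with short, randomly extended fingerprints attains these bounds using only pairwise merges.
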